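# The Memory Required for IMU Preintegration on a Round Rotating Earth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preintegration compresses a stretch of inertial readings into a summary from which the final extended pose can be recovered for any initial state. The standard exact formulas assume uniform gravitation and a known gyro bias. We determine what remains possible without these assumptions. The setting is the noise-free IMU model on a rotating Earth, with constant biases, bounded readings, a fixed time interval, and a compact set of initial states with nonempty interior.

For an analytic potential, an exact summary made of finitely many continuous functions of the readings exists if and only if the potential is a polynomial of degree at most two and the gyro bias is known. In every other case, no finite-dimensional Lie group makes the dynamics group affine, even after enlarging the state.

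We then find the cost of accuracy $\varepsilon\to0$, in terms of $L=\log(1/\varepsilon)$. Outside a planet spinning about its centre of mass, $L^{d+o(1)}$ real numbers, or $L^{d+1+o(1)}$ bits, are necessary and sufficient. The exponent $d$ is 6 for a spherical field, 8 for a non-spherical field symmetric about the spin axis, and 9 otherwise, plus 3 for each unknown bias vector. With affine gravity and an unknown gyro bias, the cost is $\Theta((L/\log L)^3)$ real numbers. The lower bounds also hold for smooth readings, and for sampled readings with at least $L^C$ samples.

## I. Introduction

This paper determines how much must be stored to preintegrate an Inertial Measurement Unit (IMU). By this we mean summarizing its readings between two keyframes, before the initial state is known, so that the triplet

$$\{\text{orientation } R\in SO(3),\ \text{velocity } v\in\mathbb R^3,\ \text{position } p\in\mathbb R^3\}$$

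at the second keyframe can later be computed from the summary and the initial state alone.

On a flat Earth with known biases, one element of the group $SE_2(3)$ suffices, whatever the IMU rate [1], [2]. Brossard, Barrau, Chauchat and Bonnabel [3], building on [4], showed that this remains exactly true when the Earth rotates. Two approximations survive in their theory: gravity is frozen over each interval, and bias updates are applied to first order. It is natural to hope that a further change of variables, or a larger group, removes them too.

We show that this is impossible, and we measure the obstruction. Table I gives the exponent $d$ for which accuracy $\varepsilon$ requires $(\log 1/\varepsilon)^{d+o(1)}$ stored real numbers.

| Gravitational field | Biases known | Only accelerometer bias unknown | Only gyro bias unknown | Both unknown |
|---|---|---|---|---|
| Affine in position | exact | exact | 3 | 3 |
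| Spherical planet | 6 | 9 | 9 | 12 |
| Non-spherical planet, symmetric about its spin axis | 8 | 11 | 11 | 14 |
| Any other planet | 9 | 12 | 12 | 15 |

*Table I. Memory exponent of preintegration, under Assumption 1.*

All results concern the noise-free model with constant biases, under Assumption 1 below. Real-valued summaries are required to be continuous in the readings. Our contributions are:

1. a classification of the analytic potentials and bias configurations that admit exact preintegration, with a formula that includes a gravity gradient on a rotating Earth (Theorem 1);
2. a proof that no finite-dimensional group affine lift exists in the remaining cases (Corollary 1);
3. the memory cost of an unknown gyro bias under affine gravity, up to constant factors (Theorem 2);
4. the memory exponent outside every planet that spins about its centre of mass, for every choice of unknown biases (Theorem 3).

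### A. Relations with $SE_2(3)$ Based Preintegration

The formulas of [3] take the form

$$\mathbf T_j=\boldsymbol\Gamma_{ij}\,\Phi_{ij}(\mathbf T_i)\,\boldsymbol\Upsilon_{ij},$$

where the readings enter only through $\boldsymbol\Upsilon_{ij}$. Such a factorization exists for all group affine dynamics [5], [6].

To prove a converse, we assume no algebraic form for the summary. It may be any continuous function of the readings, and the reconstruction rule may be arbitrary. Our bounds in bits do not even need continuity. The lower bounds thus apply to every choice of group, retraction, or learned representation.

Table I cannot be obtained by counting unknowns. With both biases unknown there are fifteen of them in every row, yet the exponent takes the values 3, 12, 14 and 15.

### B. Links and Differences with Existing Literature

Preintegration originates in [1], was formulated on $SO(3)$ in [2], and was given closed-form integration schemes in [7]. Models for high-grade sensors appear in [8], [9]. They keep the factorization by treating the gravity vector as a known quantity during integration. The equivariant scheme of [10] includes the biases in the symmetry and reduces the linearization error. The observer viewpoint of [11] exploits the linear dependence on the accelerometer bias, and two-frames groups [12] accommodate some body-frame vectors. The failure of the group affine property for the biased IMU is often remarked upon, see e.g. [13]. We know of no earlier proof that covers all state extensions, and of no earlier memory lower bound for preintegration.

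The link between finite-dimensional Lie algebras and finitely parametrized flows goes back to Lie, see [14]. Producing powers of an unknown parameter by brackets is the basic device of ensemble control [15]. Density of bracket-generated families yields approximate controllability of flows [16], including those of certain mechanical systems [17], while harmonic oscillators give finite-dimensional algebras [18]. Identity (6) below is a case of the symmetric product of mechanical control [19]. These results are qualitative. We need the growth of the algebra for an arbitrary Newtonian field, and a way to convert growth into a memory bound despite bounded inputs and a drift that cannot be reversed. Upper bounds on Kolmogorov widths for bilinear systems are given in [20].

We borrow the Borsuk–Ulam argument for continuous encoders from [21], the packing argument from [22], and the greedy choice of evaluation points from [23]. Our upper bounds use Taylor maps, a standard tool in beam physics and astrodynamics [24], [25]. What is new about them is their optimality.

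### C. Organization of the Paper

Section II sets up the model and its Lie algebra. Section III turns bracket growth into memory lower bounds. Section IV treats exact preintegration, Section V the gyro bias, and Section VI the round Earth. An approximation lemma is proved in the Appendix.

## II. Mathematical Preliminaries

### A. IMU Equations with General Gravity

We use an Earth-fixed frame with origin on the spin axis and constant rotation vector $\Omega$, possibly zero. With readings $u=(\omega,a)$ and gravitational potential $U$, the model is

$$
\begin{aligned}
\dot R&=-\Omega_\times R+R(\omega-b^\omega)_\times,\\
\dot v&=R(a-b^a)-\nabla U(p)-2\Omega_\times v-\Omega_\times^2p,\\
\dot p&=v,
\end{aligned}\tag{1}
$$

where $\xi_\times y=\xi\times y$. The model of [3] is the case of constant $\nabla U$.

The biases $b^\omega,b^a$ are constant. A known bias is subtracted from the readings and set to zero. The $n_b\in\{0,1,2\}$ unknown ones form a vector $b\in\mathbb R^{3n_b}$ that belongs to the state $x=(R,v,p,b)$. The position ranges over an open set $\mathcal O\subset\mathbb R^3$. The state manifold $\mathcal M$ carries the distance of the Euclidean space that contains it.

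**Assumption 1.** The set $\mathcal O$ is connected and $U$ is real analytic on it. We fix $T>0$, $M>0$ and $\bar u\in\mathbb R^6$, and let $\mathcal U$ be the set of measurable readings on $[0,T]$ with $\|u-\bar u\|_\infty\le M$, with the $L^1$ topology. The set $\mathcal X\subset\mathcal M$ of initial states is compact and has nonempty interior. The trajectories issued from $\mathcal X$ with readings in $\mathcal U$ exist on $[0,T]$ and stay in a common compact subset of $\mathcal M$.

We write $\Phi_u(x)$ for the state at time $T$. The letters $c,C,C_1,\dots$ denote positive constants that may depend on the data of Assumption 1 and on $\Omega$. They never depend on $\varepsilon$ or on the integer $N$ used below.

### B. Preintegration and Its Memory

An *$\varepsilon$-preintegration of size $m$* consists of a continuous summary $\mathsf S:\mathcal U\to\mathbb R^m$ and an arbitrary map $\mathsf F$ such that

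$$|\mathsf F(\mathsf S(u),x)-\Phi_u(x)|\le\varepsilon\qquad\text{for all }u\in\mathcal U,\ x\in\mathcal X.$$

It is *exact* if $\varepsilon=0$. Let $m(\varepsilon)$ be the least possible size. Let $\mathrm{bits}(\varepsilon)$ be the least $m$ when $\mathsf S$ is instead an arbitrary map into $\{0,1\}^m$. Throughout, $L=\log(1/\varepsilon)$.

**Remark 1 (Regular readings).** Our lower bounds do not rely on wild signals. They are proved with $\mathcal U$ replaced by either of two subclasses:

- the *smooth* readings with $\|u-\bar u\|_{C^s}\le M$, for any fixed $s$, on which the constants may depend;
- the *sampled* readings, constant on each of $n_s$ equal subintervals, for any $n_s\ge L^C$.

Some condition on $n_s$ is needed, since the $6n_s$ raw samples are themselves an exact summary.

### C. Body Coordinates and Lie Brackets

We express the auxiliary velocity of [3], [4] and the position in the body frame:

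$$q=R^Tp,\qquad w=R^T(v+\Omega_\times p),\qquad V(q,R)=U(Rq).$$

With $\tilde\omega=\omega-b^\omega$, model (1) becomes

$$\dot R=-\Omega_\times R+R\tilde\omega_\times,\qquad \dot q=w-\tilde\omega\times q,\qquad \dot w=a-b^a-\tilde\omega\times w-\nabla_qV.\tag{2}$$

In particular

$$R(t)=e^{-t\Omega_\times}R(0)\,\Delta R(t),\qquad \tfrac{d}{dt}\Delta R=\Delta R\,\tilde\omega_\times,\quad \Delta R(0)=I.\tag{3}$$

Define vector fields, viewed as derivations, by their $(R,q,w)$ components:

$$D=(-\Omega_\times R,\ w,\ -\nabla_qV),\qquad G_i=(R(e_i)_\times,\ -e_i\times q,\ -e_i\times w),\qquad A_i=(0,0,e_i).$$

Then (2) reads $\dot x=X_0+\sum_{i=1}^6(u-\bar u)_iX_i$, where $X_i=G_i$ and $X_{3+i}=A_i$ for $i\le3$, and

$$X_0=D+\sum_j(\bar\omega_j-b_j^\omega)G_j+\sum_j(\bar a_j-b^a_j)A_j.$$

Direct computation gives

$$[G_i,D]=0,\qquad [A_i,A_j]=0,\qquad [G_i,G_j]=\sum_k\epsilon_{ijk}G_k,\qquad [G_i,A_j]=\sum_k\epsilon_{ijk}A_k.$$

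Let $\mathcal W_N$ be the set of brackets $[X_{i_1},[\dots,[X_{i_{k-1}},X_{i_k}]\dots]]$ with $k\le N$ and $i_k\ge1$. Let $\mathfrak L$ be the span of all the $\mathcal W_N$. It is an ideal of the Lie algebra $\mathfrak g$ generated by $X_0,\dots,X_6$.

Since $\sum_i[G_i,[G_i,X_0]]=-2(X_0-D)$, we have $D\in\mathfrak g$. Since $e_j\times(e_i\times\xi)=\xi_je_i$ for $i\ne j$, we also have

$$B_{ij}:=b_j^\omega G_i+b_j^aA_i=\bar\omega_jG_i+\bar a_jA_i-[G_j,[G_i,X_0]]\in\mathfrak L\qquad(i\neq j).\tag{4}$$

We say that a field has *cost* $(k,\lambda)$ if it is a linear combination of elements of $\mathcal W_k$ whose coefficients have absolute sum at most $\lambda$. By the Jacobi identity, the adjoint of a bracket of length $l$ is a signed sum of $2^{l-1}$ products of adjoints of the $X_i$. This gives the following fact.

**(F)** Fix finitely many elements of $\mathfrak L$. A field obtained from one of them by $O(N)$ successive brackets with members of this finite set has cost $(CN,C^N)$.

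### D. Hamiltonian Fields

For functions of $(R,q,w,b)$, put

$$\{f,h\}=\nabla_qf\cdot\nabla_wh-\nabla_wf\cdot\nabla_qh,\qquad \vec h=\{\cdot,h\}.$$

Each $X_i$ is the sum of a field $\vec h$ and a field that moves only $R$, with coefficients independent of $(q,w)$. So every $Z\in\mathfrak g$ is a derivation of the Poisson bracket, and $[Z,\vec h]=\overrightarrow{Zh}$. The space

$$\mathcal H=\{h\text{ analytic on }\mathcal M:\ \vec h\in\mathfrak L\}$$

is therefore stable under Poisson brackets, under $D$, and under the $B_{ij}$.

It contains all analytic functions of $(R,b)$. It contains $q_i$, because $\vec q_i=-A_i$. Hence it contains $w_i=Dq_i$ and $\partial_{q_i}V=-Dw_i$, and it is stable under $\partial_{q_i}=\{\cdot,w_i\}$. Thus

$$\partial_q^\alpha V\in\mathcal H\qquad\text{for all }|\alpha|\ge1.\tag{5}$$

Finally, if $f,h\in\mathcal H$ do not depend on $w$, then

$$f*h:=\nabla_qf\cdot\nabla_qh=\{f,Dh\}\in\mathcal H.\tag{6}$$

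## III. From Lie Brackets to Memory Lower Bounds

### A. Notation and Two Tools

Fix $x_*$ in the interior of $\mathcal X$. After adding the same constant to the readings and to the biases, we may assume $b=0$ at $x_*$. Use an analytic chart centred at $x_*$, made of $\hat q=q-q_*$, $\hat w=w-w_*$, $b$, and three coordinates for $R$.

Let $\mathbb B_r$ be the closed real ball of radius $r$ in the max norm, and $\|\cdot\|_r$ the supremum norm on it. Choose $r$ so that $\mathbb B_{4r}\subset\mathcal X$ and the $X_i$ extend to bounded holomorphic fields on the complex ball of radius $4r$. Define the width

$$\delta_n(N)=\inf_{\dim S<n}\ \max_{W\in\mathcal W_N}\operatorname{dist}(W,S).$$

Here $S$ ranges over linear spaces of continuous fields on $\mathbb B_r$, and the distance is taken in $\|\cdot\|_r$.

The first tool recovers derivatives from values. Its proof is in the Appendix.

**Lemma 1.** *Fix $\eta\ge3$, $\kappa\ge1$ and $r_1>0$. For all large $N$ the following holds, with $\sigma=N^{-\eta}$. Let $1\le k\le N$, $|\alpha|\le N$ and $0<\tau\le N^{-\eta-4}$. There are real weights $c_z$, indexed by $z\in(\tau\mathbb Z)^k\cap[\sigma,2\sigma]^k$, with $\sum|c_z|\le N^{(\eta+3)N}$, such that*

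$$\Big\|\partial^\alpha F(0)-\sum_zc_zF(z)\Big\|\le N^{-\kappa N}\sup\|F\|$$

*for every bounded holomorphic map $F$ from $\{z\in\mathbb C^k:\|z\|_1<r_1\}$ to a Banach space.*

The second tool concerns singular values $s_1\ge\dots\ge s_n$. Suppose an $n\times n$ matrix, $n\ge2$, has entries bounded by $H$ and determinant at least $\delta^n$ in modulus. Then

$$s_{\lfloor n/2\rfloor}\ge\frac{\delta^2}{nH}.\tag{7}$$

Indeed, all $s_i\le nH$, so $(\delta/nH)^n\le\prod_i(s_i/nH)\le(s_{\lfloor n/2\rfloor}/nH)^{n/2}$.

### B. Realizing the Brackets along a Single Trajectory

**Proposition 1.** *For each $\kappa\ge1$ there is $C$ such that the following holds for all large $N$. If $2\le n\le N^\kappa$ and $\delta_n(N)\ge N^{-\kappa N}$, then*

$$m(N^{-CN})\ge\lfloor n/2\rfloor,\qquad \mathrm{bits}(N^{-CN})\ge\lfloor n/2\rfloor\,N\log_2N.$$

*This remains true for smooth readings, and for sampled readings with $n_s\ge N^C$.*

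*Proof.* Put $\eta=\kappa+3$, $\sigma=N^{-\eta}$ and $\lambda=\sigma^{s+1}$.

In the smooth case, let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, with integral one, and let $\tau=N^{-\eta-4}$. In the sampled case, let $\chi=1$, $s=0$ and $\tau=T/n_s$. Either case implies the statement for $\mathcal U$.

*Step 1: short probes detect the brackets.* A *pulse* of type $i\in\{0,\dots,6\}$, amplitude $y$ and duration $t$ is the reading $\bar u+y\chi(\cdot/t)e_i$ on $[0,t]$, with $e_0=0$. Put $Z_0=0$ and $Z_i=X_i$ for $i\ge1$. The flow of the pulse is the time-one flow of

$$\dot x=t\,\big(X_0+y\chi(\cdot)Z_i\big),$$

and this also defines it for small complex $t$. For large $N$, concatenations of pulses with $|y|\le\lambda$ and $t\in\tau\mathbb Z\cap[\sigma,2\sigma]$ belong to the required class of readings.

A *probe* is a concatenation of $k\le N$ pulses of types $i_1,\dots,i_k$, with $i_k\ge1$. The first $k-1$ have amplitude $\lambda$, and the last has a free amplitude $y$. If $\Pi_y$ is its flow, its *variation field* is

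$$Y=(\mathrm d\Pi_0)^{-1}\,\partial_y\Pi_y\big|_{y=0}.$$

Consider $Y$ as a function of the durations $(t_1,\dots,t_k)$, with values in the continuous complex fields on $\mathbb B_{3r}$. By Gronwall's inequality it is holomorphic and bounded on a set $\{\|t\|_1<r_1\}$. Neither $r_1$ nor the bound depends on $k$, on the types, or on $N$.

Write $P^*W=(\mathrm dP)^{-1}W\circ P$. Then $Y=P_1^*\cdots P_{k-1}^*Y_k$, where $P_l$ is the flow of the $l$-th pulse and $Y_k$ is the variation field of the last pulse alone. At zero duration,

$$\partial_{t_k}Y_k=X_{i_k},\qquad \partial_{t_l}P_l^*W=[X_0+\lambda Z_{i_l},W].$$

Therefore

$$\partial_{t_1}\cdots\partial_{t_k}Y\big|_{t=0}=\operatorname{ad}(X_0+\lambda Z_{i_1})\cdots\operatorname{ad}(X_0+\lambda Z_{i_{k-1}})X_{i_k}.\tag{8}$$

For $i\ge1$ we have $X_i=\lambda^{-1}((X_0+\lambda Z_i)-X_0)$. So each $W\in\mathcal W_N$ is a combination of fields (8) with total weight at most $(2/\lambda)^N$.

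Apply Lemma 1 with error exponent $\kappa+\eta(s+1)+1$. It shows that $W$ is within $\frac12N^{-\kappa N}$ of a combination of variation fields of admissible probes, with total weight at most $N^{C_1N}$. The hypothesis on $\delta_n(N)$ now gives:

> For every space $S$ of dimension less than $n$, some admissible probe satisfies $\operatorname{dist}(Y,S)\ge\frac12N^{-(\kappa+C_1)N}$.

*Step 2: greedy concatenation.* We concatenate $n$ probes. Their total duration is at most $2nN\sigma\le2N^{-2}$. For large $N$, every flow $\Psi$ over such a duration satisfies $\mathbb B_r\subset\Psi(\mathbb B_{2r})\subset\mathbb B_{3r}$, and $\|(\mathrm d\Psi)^{\pm1}\|\le2$ on $\mathbb B_{2r}$.

Suppose $j-1$ probes have been chosen, with associated fields $W_1,\dots,W_{j-1}$ on $\mathbb B_{2r}$. Let $\Psi$ be their joint flow with all free amplitudes zero. Apply Step 1 to the span of the push-forwards $\Psi_*W_l$, restricted to $\mathbb B_r$. This gives the $j$-th probe, with variation field $Y$, and we put $W_j=\Psi^*Y$. Then $\|W_j\|_{2r}\le C\sigma\le1$. Moreover $W_j$ is at distance at least

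$$\delta:=\tfrac14N^{-(\kappa+C_1)N}$$

from the span of $W_1,\dots,W_{j-1}$ in $\|\cdot\|_{2r}$.

We also choose functionals $\ell_j$, each of which evaluates one component at one point of $\mathbb B_{2r}$. Subtract from $W_j$ the combination of its predecessors that agrees with it on $\ell_1,\dots,\ell_{j-1}$, and let $\ell_j$ attain the norm of the remainder. By induction and Gaussian elimination, the matrix $J=(\ell_i(W_j))$ satisfies $|\det J|\ge\delta^n$. Put $n'=\lfloor n/2\rfloor$. By (7), $s_{n'}(J)\ge\delta^2/n$.

*Step 3: a well separated family of flows.* Let $y\in[-\lambda,\lambda]^n$ collect the free amplitudes. Let $\Theta_y$ be the flow of the $n$ probes, and let $u_y$ be the corresponding reading, continued by $\bar u$ up to time $T$. The chain rule gives $\partial_{y_j}\Theta_y|_{y=0}=\mathrm d\Theta_0\,W_j$. So the map $f$ with components

$$f_i(y)=\ell_i\big((\mathrm d\Theta_0)^{-1}\Theta_y\big)$$

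has Jacobian $J$ at zero. Each $f_i$ extends holomorphically to the unit polydisc with a uniform bound. Hence $\|\mathrm df(y)-J\|\le Cn^2|y|$ for $|y|\le1/2$.

Consider the span of the first $n'$ right singular vectors of $J$. On its ball of radius $\varrho=N^{-C_2N}$, with $C_2$ large, we obtain

$$|f(y)-f(y')|\ge\frac{\delta^2}{2n}|y-y'|.$$

All trajectories stay in a compact set on which $X_0$ is Lipschitz. By Gronwall's inequality, the final stretch with reading $\bar u$ contracts distances by at most a constant factor. After increasing $C_2$, we therefore have, on this $n'$-dimensional ball,

$$\sup_{x\in\mathcal X}|\Phi_{u_y}(x)-\Phi_{u_{y'}}(x)|\ge\varrho\,|y-y'|.\tag{9}$$

*Step 4: conclusion.* Suppose $m<n'$. By the Borsuk–Ulam theorem, a continuous summary in $\mathbb R^m$ takes the same value at $u_y$ and $u_{-y}$ for some $y$ on the boundary sphere. Then (9) forces $\varepsilon\ge\varrho^2$.

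The ball also contains at least $N^{Nn'}$ points at mutual distances at least $\varrho N^{-N}$. By (9), they need distinct binary codes when $2\varepsilon<\varrho^2N^{-N}$. ∎

### C. A Triangular Criterion

**Proposition 2.** *Let $d\ge1$ be an integer. Suppose that for every large $N$ there are $n=N^d$ fields $W_j$ of cost $(CN,C^N)$, and $n$ functionals $\ell_i$, with the following properties. Each $\ell_i$ is a Taylor coefficient at $x_*$, of order at most $CN$, of one component. The matrix $(\ell_i(W_j))$ is triangular, with diagonal entries of modulus at least one. Then, for small $\varepsilon$,*

$$m(\varepsilon)\ge c\,(L/\log L)^d,\qquad \mathrm{bits}(\varepsilon)\ge c\,L\,(L/\log L)^d.$$

*Proof.* We may take $C$ to be an integer. Put $K=CN$ and $n'=\lfloor n/2\rfloor$.

Apply Cauchy's estimate $K$ times, losing $r/K$ in radius each time. It bounds the elements of $\mathcal W_K$ by $(C_1K)^K$ on the complex ball of radius $2r$. For large $N$, both the $W_j$ on this ball and the matrix entries are then bounded by $K^{2K}$. By (7), the $n'$-th singular value is at least $2K^{-3K}$.

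Now use Lemma 1 in the state variables, with $K$ in place of $N$, $\eta=3$ and $\kappa=6$. It replaces each $\ell_i$ by a combination $\tilde\ell_i$ of evaluations in $\mathbb B_r$, with total weight at most $K^{6K}$. The entries change by at most $K^{-4K}$. So the matrix $(\tilde\ell_i(W_j))$ has $n'$-th singular value at least $K^{-3K}$.

Suppose all of $\mathcal W_K$ lies within $\delta$ of a space of dimension less than $n'$. Then this matrix is within $nC^NK^{6K}\delta$, in operator norm, of a matrix of rank less than $n'$. It follows that $\delta_{n'}(K)\ge K^{-10K}$.

Apply Proposition 1 with $\kappa=\max(10,d)$. The largest $N$ allowed by a given $\varepsilon$ is of order $L/\log L$, which gives both bounds. ∎

## IV. Exact Preintegration

**Theorem 1.** *Under Assumption 1, an exact preintegration exists if and only if $U$ is a polynomial of degree at most two and the gyro bias is known. Otherwise $m(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

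### A. Exact Formula with a Gravity Gradient

Let $-\nabla U(p)=g_0+\mathbf Hp$, and put

$$y=\begin{bmatrix}v\\p\end{bmatrix},\qquad \mathbf A=\begin{bmatrix}-2\Omega_\times&\mathbf H-\Omega_\times^2\\ I&0\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}I\\0\end{bmatrix}.$$

By the Cayley–Hamilton theorem, the entries of $e^{-t\mathbf A}$ and of $e^{-t\Omega_\times}$ span spaces of functions of dimension at most 6 and 3. Hence there are scalar functions $\varphi_j$ and constant matrices $\mathbf K_j$ such that

$$e^{(T-t)\mathbf A}\,\mathbf B\,e^{-t\Omega_\times}=\sum_{j=1}^{18}\varphi_j(t)\,\mathbf K_j.$$

Variation of constants and (3) give

$$y(T)=e^{T\mathbf A}y(0)+\int_0^Te^{t\mathbf A}\mathbf Bg_0\,dt+\sum_j\mathbf K_jR(0)\,(\Delta_j-\Lambda_jb^a),\tag{10}$$

$$\Delta_j=\int_0^T\varphi_j\,\Delta R\,a\,dt,\qquad \Lambda_j=\int_0^T\varphi_j\,\Delta R\,dt.$$

When $b^\omega$ is known, $(\Delta R(T),\Delta_j,\Lambda_j)$ depends only on the readings, and does so continuously. This proves sufficiency. For $\mathbf H=0$ only the weights $1$ and $T-t$ occur, and the $\Delta_j$ are the familiar $\Delta v$ and $\Delta p$.

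**Remark 2 (Earth curvature to first order).** Formula (10) integrates exactly the linearization of any gravity model. Consider a point-mass Earth and a displacement of 10 km near its surface. Freezing gravitation causes an acceleration error of up to about $3\cdot10^{-2}\ \mathrm{m/s^2}$. Linearizing it reduces this to about $7\cdot10^{-5}\ \mathrm{m/s^2}$. Theorem 1 says that no second-order term can be added to gravity while keeping exactness.

### B. Proof of Necessity

Suppose $\dim\mathfrak L=\infty$. For each $n$ there are $n$ linearly independent brackets, and by analyticity they are independent on $\mathbb B_r$. So $\delta_n(N)$ is bounded below for large $N$, and Proposition 1 gives $m(\varepsilon)\to\infty$. It remains to show that $\dim\mathfrak L<\infty$ forces the two conditions of the theorem.

*1) The gyro bias is known.* Suppose it is unknown. Given $j$ and $k$, choose $i\notin\{j,k\}$, and let $l$ be the index outside $\{i,k\}$. For every function $f$ of $b$,

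$$[B_{ij},fA_k]=\pm\,b_j^\omega fA_l.\tag{11}$$

So for each multi-index $\gamma$, some field $\pm(b^\omega)^\gamma A_l$ is obtained from $A_1$ by $|\gamma|$ brackets with the fields (4). These fields are linearly independent, a contradiction.

*2) The potential is a polynomial.* Restrict the elements of $\mathcal H$ to the slice $R=I$, $b=0$. The restrictions form a finite-dimensional space, since $\vec h=0$ implies that $h$ is constant on the slice. Let $\mathcal F$ be the complex span of the restrictions of those elements that do not depend on $w$. By (5) and (6), it contains the $\partial_iU$ and is stable under derivatives and under $*$.

Decompose $\mathcal F$ into joint generalized eigenspaces of the $\partial_i$. Its elements are sums of terms $P(q)e^{\xi\cdot q}$, with $P$ a polynomial and $\xi$ in a finite set $\Xi\subset\mathbb C^3$. This set is stable under conjugation, and $e^{\xi\cdot q}\in\mathcal F$ for each $\xi\in\Xi$. With the bilinear dot product,

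$$e^{\xi\cdot q}*e^{\xi'\cdot q}=(\xi\cdot\xi')\,e^{(\xi+\xi')\cdot q}.$$

If $\xi\cdot\xi\ne0$ for some $\xi\in\Xi$, then $2\xi,4\xi,\dots$ all lie in $\Xi$, which is impossible. So $\xi\cdot\xi=0$ on $\Xi$.

If $\xi\in\Xi$ is nonzero, then $\xi\cdot\bar\xi>0$, so $2\operatorname{Re}\xi\in\Xi$. Being real and isotropic, this vector is zero. But then $\xi\cdot\xi=-|\xi|^2\ne0$. Hence $\Xi=\{0\}$, and $U$ is a polynomial.

*3) Its degree is at most two.* Suppose the degree is $k\ge3$, with top homogeneous part $U_k$. Give $q$ weight 2, $w$ weight $k$, and $R$ weight 0. The field

$$D_1=w\cdot\partial_q-\nabla_q\big(U_k(Rq)\big)\cdot\partial_w$$

raises weights by exactly $k-2$, and the terms of $D-D_1$ raise them by less. So the part of weight $2+j(k-2)$ in $D^jq_i\in\mathcal H$ is $D_1^jq_i$.

Finite dimensionality forces $D_1^jq_i=0$ on the slice for large $j$. Thus every solution of $\ddot q=-\nabla U_k(q)$ is a polynomial in time.

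Let the unit vector $e$ maximize $|U_k|$ on the sphere. Then $\nabla U_k(e)=kU_k(e)\,e\ne0$. So $q=f(t)e$ is a solution whenever $\ddot f=-kU_k(e)f^{k-1}$. Comparing degrees shows that no nonzero solution of this equation is a polynomial. This contradiction proves Theorem 1. ∎

### C. Consequence for Group Affine Models

**Corollary 1.** *Under Assumption 1, suppose the gyro bias is unknown, or $U$ is not a polynomial of degree at most two. Then there is no group affine system on a connected finite-dimensional Lie group $\mathsf G$, smooth in the state and the readings, whose time-$T$ flow $\Phi^{\mathsf G}_u$ satisfies*

$$\Phi_u=\mathsf p\circ\Phi_u^{\mathsf G}\circ\iota\qquad(u\in\mathcal U)$$

*for some maps $\iota:\mathcal X\to\mathsf G$ and $\mathsf p:\mathsf G\to\mathcal M$.*

*Proof.* A group affine flow has the form $g\mapsto\phi_u(g)\Upsilon_u$, with $\phi_u$ an automorphism [5], [6]. An automorphism of a connected Lie group is determined by its differential at the identity. The pair formed by this differential and $\Upsilon_u$ depends continuously on $u$, and lies in a manifold that embeds in some $\mathbb R^m$. It would be an exact summary, contradicting Theorem 1. ∎

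Taking $\mathsf G=\mathbb R^n$ also excludes every exact finite-dimensional lift that is linear in the lifted state, with coefficients smooth in the readings.

## V. The Cost of an Unknown Gyro Bias

**Theorem 2.** *Under Assumption 1, let $U$ be a polynomial of degree at most two, and let the gyro bias be unknown. Whether or not the accelerometer bias is known, as $\varepsilon\to0$,*

$$m(\varepsilon)=\Theta\big((L/\log L)^3\big),\qquad \mathrm{bits}(\varepsilon)=\Theta\big(L\,(L/\log L)^3\big).$$

*Proof.* For the lower bounds, take the $N^3$ fields $\pm(b^\omega)^\gamma A_l$ given by (11), with $0\le\gamma_j<N$. They have cost $(CN,C^N)$ by (F). Pair each with the coefficient of its own monomial in its own component. The resulting matrix is diagonal with entries $\pm1$, so Proposition 2 applies with $d=3$.

For the upper bounds, use (3) and (10). The quantities $\Delta R(T)$, $\Delta_j$ and $\Lambda_j$ are entire functions of $b^\omega\in\mathbb C^3$. By Gronwall's inequality they are bounded by $Ce^{C|b^\omega|}$, uniformly in $u$. Cauchy's estimate at radius $k$ shows that their Taylor polynomials of degree $k$ have error at most $(C/k)^k$ on $\mathcal X$.

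So some $k=O(L/\log L)$ suffices. There are $O(k^3)$ coefficients. They are continuous in $u$ and uniformly bounded, and each can be rounded to $O(L)$ bits. ∎

**Remark 3 (Bias updates).** The updates of [2], [3], [10] are of first order. Their plain continuation to higher orders is thus optimal in memory, up to a constant factor. A better group or retraction cannot change the order of growth.

## VI. Preintegration on a Round Rotating Earth

A *planet* is a compactly supported positive measure $\mu$, of total mass $\mu_0>0$, with centre of mass at the origin. The gravitational constant is absorbed into $\mu$. We take

$$U(p)=-\int\frac{d\mu(y)}{|p-y|},$$

and $\mathcal O$ is the unbounded component of the complement of $\operatorname{supp}\mu$. Define

$$\mathfrak k=\{\zeta\in\mathbb R^3:(\zeta\times p)\cdot\nabla U(p)\equiv0\},\qquad \mathfrak k_0=\{\zeta\in\mathfrak k:\Omega\times\zeta\in\mathfrak k\}.$$

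The space $\mathfrak k$ is a subalgebra of $\mathfrak{so}(3)$, so it has dimension 0, 1 or 3. There are thus three cases:

- $\dim\mathfrak k_0=3$ for a spherical field;
- $\dim\mathfrak k_0=1$ when $\mathfrak k$ is a line containing $\Omega$, as in the $J_2$ model (for $\Omega=0$, any axis of symmetry counts);
- $\mathfrak k_0=0$ otherwise.

In each case $\mathfrak k_0$ is invariant under $\Omega_\times$.

**Theorem 3.** *Under Assumption 1, let $U$ be the potential of a planet, and put*

$$d=9-\dim\mathfrak k_0+3n_b.$$

*Then, for small $\varepsilon$,*

$$c\,(L/\log L)^d\le m(\varepsilon)\le CL^d,\qquad c\,L\,(L/\log L)^d\le\mathrm{bits}(\varepsilon)\le CL^{d+1}.$$

Near an orientation $R_*$ we use the coordinates

$$R=\exp(\zeta_\times)\exp(\theta_\times)R_*,\qquad \zeta\in\mathfrak k_0,\quad \theta\in\mathfrak k_0^\perp.$$

We write $z=(q,w)$ and $\vartheta=(\theta,b)$. Together, $z$ and $\vartheta$ make up $d$ variables.

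### A. A Scheme That Attains the Exponent

By (3), replacing $R(0)$ with $\exp(\zeta_\times)R(0)$ multiplies $R(t)$ on the left by the rotation of vector $e^{-t\Omega_\times}\zeta\in\mathfrak k$. For small $\zeta$ this leaves $V$ unchanged near the trajectory. Hence, near any point of $\mathcal X$, the triple $(\Delta R(T),q(T),w(T))$ depends only on the $d$ initial variables $(z,\vartheta)$.

The real trajectories stay in a compact set, and $U$ extends holomorphically to a neighbourhood of their positions. By Gronwall's inequality, the triple is holomorphic and bounded on a polydisc in $(z,\vartheta)$. The radius and the bound do not depend on $u$.

Cover $\mathcal X$ by finitely many neighbourhoods corresponding to polydiscs of half this radius. At each centre, store the Taylor polynomial of degree $k$ of the triple. The error is at most $C2^{-k}$, and $\Phi_u(x)$ is recovered from the triple and (3).

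With $k=O(L)$, this summary has $O(L^d)$ coefficients. They are continuous in $u$ by Cauchy's formula, and $O(L)$ bits for each suffice. They can be computed online, by integrating (2) and (3) in polynomial arithmetic truncated at degree $k$. This proves the upper bounds.

### B. Gravity Generates All Hamiltonian Jets

Let $\mathcal A$ be the space of formal power series in $(z-z_*,\vartheta)$, modulo all products $\vartheta_i\vartheta_j$, with the topology of coefficientwise convergence. Let $\pi(h)\in\mathcal A$ be the Taylor series at $x_*$ of the restriction of $h$ to $\zeta=0$. The Poisson bracket differentiates only in $z$. So it is defined on $\mathcal A$, and $\pi$ preserves it.

**Proposition 3.** *For every planet, $\pi(\mathcal H)$ is dense in $\mathcal A$.*

*Proof.* Let $\overline{\mathcal H}$ consist of the analytic functions whose full Taylor series at $x_*$ is a coefficientwise limit of series of elements of $\mathcal H$. It inherits the stability properties of Section II-D, including (6). The closure $\mathcal P$ of $\pi(\mathcal H)$ in $\mathcal A$ contains $\pi(\overline{\mathcal H})$ and is stable under Poisson brackets.

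*Step 1: harmonic polynomials.* We claim that for every harmonic polynomial $h$,

$$\tilde h(q,R):=\int h(q-R^Ty)\,d\mu(y)\in\overline{\mathcal H}.\tag{12}$$

Let $\Gamma(q)=1/|q|$. By (5), the same integral with $\partial^\alpha\Gamma$ in place of $h$ belongs to $\mathcal H$, for all $|\alpha|\ge1$.

Let $K$ be a compact neighbourhood of $q_*-R_*^T\operatorname{supp}\mu$. Since $R_*q_*\in\mathcal O$, we can choose $K$ so that the origin lies in the unbounded component of its complement.

We now use the classical Runge argument. Suppose a signed measure on $K$ annihilates all the $\partial^\alpha\Gamma$ with $|\alpha|\ge1$. Then all derivatives of positive order of its Newtonian potential vanish at the origin. The potential is therefore constant on the unbounded component, and so is zero there. By the multipole expansion at infinity, the measure annihilates all harmonic polynomials.

By the Hahn–Banach theorem, $h$ is thus a uniform limit on $K$ of combinations of these $\partial^\alpha\Gamma$. For harmonic functions, uniform convergence implies convergence of all derivatives on compact subsets of the interior. This proves (12).

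*Step 2: separating monomials.* If $h$ is a harmonic quadratic form, then $\tilde h$ equals $\mu_0h$ plus a function of $R$, because the centre of mass is at the origin. So $\overline{\mathcal H}$ contains $q_iq_j$ and $q_i^2-q_j^2$ for $i\neq j$. It also contains

$$(q_1q_2)*(q_1q_2)=q_1^2+q_2^2,$$

and hence each $q_i^2$.

The operators $\frac12q_i^2*\,\cdot=q_i\partial_{q_i}$ have distinct joint eigenvalues on distinct monomials. Consequently, if a polynomial $\sum_\alpha f_\alpha(R)q^\alpha$ lies in $\overline{\mathcal H}$, so does each of its terms.

For a harmonic polynomial $h$, define the multipole moment

$$c_h(R)=\int h(R^Ty)\,d\mu(y).$$

Take $\xi\in\mathbb C^3$ with $\xi\cdot\xi=0$ and no zero entry, and apply (12), complexified, to the harmonic polynomial $(\xi\cdot q)^{|\alpha|+l}$. The term in $q^\alpha$ is a nonzero multiple of $c_h(R)\,q^\alpha$, with $h=(\xi\cdot q)^l$. Such powers span the homogeneous harmonic polynomials of degree $l$. Hence

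$$c_h\,\mathbb R[q]\subset\overline{\mathcal H}\qquad\text{for every harmonic polynomial }h.$$

In particular $\mathbb R[q]\subset\overline{\mathcal H}$, and $q_iw_i=D(q_i^2/2)\in\overline{\mathcal H}$.

Next,

$$D(c_hq^\alpha)=(Dc_h)\,q^\alpha+c_h\,w\cdot\nabla q^\alpha.$$

The operator $\{\cdot,q\cdot w\}$ multiplies these two terms by $|\alpha|$ and $|\alpha|-2$ respectively, so it separates them. Thus $(Dc_h)\,\mathbb R[q]\subset\overline{\mathcal H}$ as well.

*Step 3: orientation.* For $\xi\in\mathbb R^3$, let $Z_\xi$ be the field $\dot R=\xi_\times R$. At any given $R$, the numbers $Z_\xi c_h(R)$ vanish for all $h$ if and only if

$$\int(\xi\times y)\cdot\nabla h(y)\,d\mu(y)=0\qquad\text{for all harmonic polynomials }h.$$

Expand $\Gamma(p-y)$ for large $|p|$, and use its invariance under simultaneous rotations of $p$ and $y$. The condition becomes $(\xi\times p)\cdot\nabla U=0$ for large $|p|$. By analyticity, this means $\xi\in\mathfrak k$.

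On functions of $R$ we have $D=-Z_\Omega$. For $\xi\in\mathfrak k$ we have $Z_\xi c_h\equiv0$, and therefore $Z_\xi Dc_h=\pm Z_{\Omega\times\xi}c_h$. So the common kernel of the differentials at $R_*$ of all the $c_h$ and $Dc_h$ is exactly $\mathfrak k_0$.

Each $\theta_j$ is therefore the image under $\pi$ of a linear combination of $1$, the $c_h$ and the $Dc_h$. By Step 2, $\mathcal P$ contains $\mathbb R[q]$ and every $\theta_j\mathbb R[q]$. Since $\mathcal P$ is closed, it contains $\pi(f)$ for every analytic function $f(q,R)$.

*Step 4: velocity.* It follows that

$$w_i^2=D(q_iw_i)+q_i\,\partial_{q_i}V$$

has its image in $\mathcal P$. The operators $\{\cdot,w_i^2/2\}=w_i\partial_{q_i}$ turn $q^{\alpha+\alpha'}$ into a nonzero multiple of $q^\alpha w^{\alpha'}$. So $\mathcal P$ contains $\mathbb R[z]$ and every $\theta_j\mathbb R[z]$.

*Step 5: biases.* For $i\ne j$, the space $\overline{\mathcal H}$ contains

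$$B_{ij}\,q_j=-b_j^\omega\,(e_i\times q)_j,\qquad B_{ij}\,(q\cdot w)=b_j^a\,q_i.$$

So for each unknown bias coordinate $b_l$ there is a nonzero linear form $f(z)$ with $b_lf\in\mathcal P$. The map $\{f,\cdot\}$ is a nonzero directional derivative, and so it maps $\mathbb R[z]$ onto itself. Hence $b_l\,\mathbb R[z]\subset\mathcal P$, and $\mathcal P=\mathcal A$. ∎

### C. Proof of the Lower Bounds

We work with Taylor series on the slice $\zeta=0$. Give $\hat q_i$ and $\hat w_i$ weight 1, and give each $\vartheta_j$ weight 3. The monomials of weight at most 5 are finite in number and contain at most one factor $\vartheta_j$.

A dense linear subspace of a finite-dimensional space is the whole space. So by Proposition 3, an element of $\mathcal H$ can be chosen with any prescribed part of weight at most 5. Fix, once and for all, elements of $\mathcal H$ whose parts of lowest weight are

$$\hat q_1\hat q_2\hat q_3,\qquad \hat q_i^2\hat w_i,\qquad \hat q_i\hat w_i^2,\qquad \vartheta_j\hat q_1\hat w_1.$$

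The Poisson bracket lowers weights by exactly two. So the lowest part of a bracket is the bracket of the lowest parts, whenever the latter is nonzero. For a monomial $P=\hat q^\alpha\hat w^{\alpha'}\vartheta^\gamma$,

$$
\begin{aligned}
\{P,\hat q_i^2\hat w_i\}&=(\alpha_i-2\alpha_i')\,\hat q_iP,\\
\{P,\vartheta_j\hat q_1\hat w_1\}&=(\alpha_1-\alpha_1')\,\vartheta_jP,\\
\{P,\hat q_i\hat w_i^2\}&=(2\alpha_i-\alpha_i')\,\hat w_iP.
\end{aligned}
$$

Consider the $N^d$ triples $(\alpha,\alpha',\gamma)$ with

$$N<\alpha_i\le2N,\qquad 0\le\alpha'_i<N,\qquad 0\le\gamma_j<N.$$

Start from $\hat q_1\hat q_2\hat q_3$. Raise first the powers of $\hat q$, then those of $\vartheta$, and finally those of $\hat w$. Every coefficient met on the way is a positive integer. After at most $(d+3)N$ brackets we obtain $h\in\mathcal H$ whose lowest part is a positive integer multiple of $\hat q^\alpha\hat w^{\alpha'}\vartheta^\gamma$. By (F), the field $\vec h$ has cost $(CN,C^N)$.

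The $w_1$ component of $\vec h$ is $-\partial_{q_1}h$. Its lowest part is a nonzero integer multiple of $\hat q^{\alpha-e_1}\hat w^{\alpha'}\vartheta^\gamma$, and these monomials are distinct for distinct triples. Pair $\vec h$ with the Taylor coefficient of that monomial in the $w_1$ component.

Order the triples by weight. The matrix is then triangular, with nonzero integers on the diagonal. Proposition 2 gives the lower bounds and completes the proof of Theorem 3. ∎

**Remark 4 (Role of the symmetry).** The exponent is the dimension of the state, biases included, minus the number of rotational symmetries that survive the spin. On a round Earth, symmetry is thus the only mechanism that lowers the exponent. The much larger saving in Table I for affine gravity comes from linearity, and it disappears for every planet.

## VII. Conclusion

Under Assumption 1, exact preintegration stops at affine gravity with a known gyro bias. The rotating-Earth formulas of [3] can be extended by a gravity gradient and an unknown accelerometer bias, and no further within model (1). Beyond that point no Lie group restores exactness. For the field of a planet, the memory needed is polylogarithmic in the accuracy, with the exponents of Table I, and Taylor maps attain these exponents.

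Three limitations remain. Theorem 3 identifies the exponent but leaves a factor $(\log L)^d$ between its bounds. The constants are not estimated, so the results do not say at which accuracy low-order corrections stop being adequate for a given vehicle. Finally, we have treated the deterministic part of the factor only. Determining the memory needed to carry its noise distribution as well is a natural next question.

## Appendix: Proof of Lemma 1

We use two classical inequalities for a real polynomial $P$ of degree at most $K$ with $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P'|\le K^2$ on $[-1,1]$. Chebyshev's inequality gives $|P|\le(3+\sqrt8)^K\le6^K$ on $[-3,3]$.

Put $K=\lceil(\eta+3+\kappa)N\rceil$, $Q=[\sigma,2\sigma]^k$ and $\mathcal G=(\tau\mathbb Z)^k\cap Q$. Let $P$ be a real polynomial in $k$ variables of total degree at most $K$. Every point of $Q$ is within $\tau$ of $\mathcal G$ in each coordinate. Markov's inequality therefore gives

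$$\sup_Q|P|\le\max_{\mathcal G}|P|+k\tau\,\frac{2K^2}{\sigma}\,\sup_Q|P|.$$

For large $N$ the factor $2k\tau K^2/\sigma$ is at most $1/2$. So $\sup_Q|P|\le2\max_{\mathcal G}|P|$.

Chebyshev's inequality, applied on lines through the centre of $Q$, bounds $P$ on $[0,3\sigma]^k$ by $6^K\sup_Q|P|$. Applying Markov's inequality $|\alpha|$ times on this larger cube yields, for large $N$,

$$|\partial^\alpha P(0)|\le2\cdot6^K(K^2/\sigma)^{N}\max_{\mathcal G}|P|\le N^{(\eta+3)N}\max_{\mathcal G}|P|.$$

By the Hahn–Banach theorem there are weights $c_z$ on $\mathcal G$, with $\sum|c_z|\le N^{(\eta+3)N}$, that reproduce $\partial^\alpha P(0)$ for all such $P$. By linearity they do so for polynomials with coefficients in a Banach space as well.

Now let $\sup\|F\|\le1$. By Cauchy's estimate on complex lines, the homogeneous part of degree $j$ of $F$ has norm at most $(\|z\|_1/r_1)^j$ at $z$. On $\mathcal G$ we have $\|z\|_1/r_1\le2N^{1-\eta}/r_1\le1/N$ for large $N$. So $F$ differs on $\mathcal G$ from its Taylor polynomial of degree $K$ by at most $2N^{-K-1}$. The total error is at most

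$$2N^{(\eta+3)N-K-1}\le N^{-\kappa N}.\qquad∎$$
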